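# Top-k accuracy 1 − 1/e is attainable and optimal for efficient learning of multi-category classifiers from ambiguous labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ classifiers are designed for inputs that fit several categories but are annotated with only one. Their convex surrogate risks can be minimized efficiently, although this does not tell us what top-$k$ accuracy an efficient learner can guarantee. In this study, we determine that accuracy in a basic model of ambiguity. A linear score separates the correct categories of each input from the others, and each correct category is reported with probability at least $1/k$. A linear classifier with top-$k$ accuracy one therefore exists. We give a polynomial-time algorithm whose top-$\ell$ error is at most $(1-1/k)^\ell+\epsilon$ for all $\ell$ simultaneously, whatever the number of categories. Under the subexponential hardness of learning with errors, no polynomial-time algorithm improves this curve by a constant at any point. Thus $1-1/e$ is the exact limit of efficient top-$k$ accuracy. We also prove the same limit unconditionally for statistical query algorithms.

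## 1 Background and Motivation

When there are many categories, one input often belongs to several of them. A photograph may show both a park and a pond, and the annotator records only one. Classifiers are then allowed $k$ guesses. For this purpose, Lapin et al. [13] extended the multi-category SVM [5] to the top-$k$ SVM, drawing on the ranking losses of Usunier et al. [20]. Tajima et al. [19] placed these machines in one family of losses, called max dot over simplex-type (mdos-type). They showed that the Frank-Wolfe method trains all of them with closed-form steps.

Minimizing a surrogate need not give a good list. Yang and Koyejo [21] showed that several convex top-$k$ hinge losses are not calibrated. They also showed that the cross entropy can fail even when a linear classifier has zero top-2 error. The list perceptron [14] requires data that are separable in the ordinary sense, which excludes ambiguity. Recent work on lists [16] and on multiple correct answers [11] treats the statistical side of the problem. On the computational side, multi-category linear classification with random label noise is already hard for statistical queries [8]. To our knowledge, the accuracy that can be guaranteed in polynomial time for linearly separated ambiguous labels has not been determined.

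Our first contribution is an algorithm. From $n$ examples with margin $\gamma$, it learns a ranking whose top-$\ell$ error is at most
$$\Big(1-\frac1k\Big)^{\ell}+\frac{2}{\gamma\sqrt n}.$$
Each update is a direction finding step for an mdos-type loss, divided by a normalizing constant. The bound depends on neither the dimension nor the number of categories. A second algorithm attains the same curve in time polynomial in $\log(1/\gamma)$.

Our second contribution is that the entire curve is optimal. The lower bound holds for every polynomial-time learner under the learning with errors (LWE) assumption, and for statistical query learners without any assumption. Hence no other loss, kernel or efficient optimizer improves the guarantee.

The closest earlier results concern binary halfspaces with Massart noise rate $\eta$. There, error $\eta+\epsilon$ is attainable [6] and is optimal for statistical queries [15], while error below a constant multiple of $\eta$ is hard under LWE [7]. We borrow several ideas:

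- Weighting by an inverse margin comes from [3, 9].
- Cutting planes with outlier removal come from [2, 4].
- Using one learner per list position comes from [17, 18].
- Lifting LWE samples to Euclidean space and taking polynomial features follows [7].

The additional ingredients are a randomized rounding of the top-$k$ loss, a label process whose geometric law matches the algorithm, and an erasure mechanism that embeds this process in linear scores without losing a constant factor.

**Notation:** We write $[m]=\{1,\dots,m\}$. The $j$-th unit vector is $\boldsymbol e_j$, the Euclidean norm is $\|\cdot\|$, and $\otimes$ is the Kronecker product. For a probability vector $\boldsymbol p$ and a set $T$, let $p(T)=\sum_{j\in T}p_j$. Running times count arithmetic operations on real numbers.

## 2 Methods and Technical Solutions

### 2.1 Ambiguous Labels

The categories are $[m]$. A feature extractor gives vectors $\boldsymbol\psi(\boldsymbol x,j)\in\mathbb R^d$ of norm at most one, which form the columns of $\boldsymbol\Psi(\boldsymbol x)$. The standard choice is $\boldsymbol\psi(\boldsymbol x,j)=\boldsymbol e_j\otimes\boldsymbol x$. Let $p_j(\boldsymbol x)=\Pr(y=j\mid\boldsymbol x)$, and call
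$$S(\boldsymbol x)=\{j: p_j(\boldsymbol x)>0\}$$
the set of *correct* categories.

**Definition 1.** Let $k$ be a positive integer and $0<\gamma\le1$. A distribution of $(\boldsymbol x,y)$ is *$(k,\gamma)$-ambiguous* if there is a unit vector $\boldsymbol w_\star$ such that, for almost every $\boldsymbol x$,

1. $p_j(\boldsymbol x)\ge1/k$ for all $j\in S(\boldsymbol x)$;
2. $\langle\boldsymbol w_\star,\boldsymbol\psi(\boldsymbol x,j)-\boldsymbol\psi(\boldsymbol x,j')\rangle\ge\gamma$ for all $j\in S(\boldsymbol x)$ and $j'\notin S(\boldsymbol x)$.

The input distribution is arbitrary. The first condition holds if the annotator chooses uniformly among at most $k$ correct categories, and it also permits input-dependent preferences. The case $k=1$ is ordinary linear separability.

A learner is given $k$, $\gamma$ and independent examples. It returns a possibly randomized rule that maps an input to a list $h_1,\dots,h_L$ of distinct categories. Its top-$\ell$ error is
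$$\mathrm{err}_\ell=\Pr\big(y\notin\{h_1,\dots,h_\ell\}\big),$$
where the probability includes the training data and all internal randomness.

Since $|S(\boldsymbol x)|\le k$, sorting the scores of $\boldsymbol w_\star$ gives $\mathrm{err}_k=0$. Minimizing the empirical top-$k$ error approaches this value with polynomially many examples, by the usual VC bound. The difficulty is therefore computational.

### 2.2 Learning Algorithm

We keep one parameter vector for each position in the list. Let $T$ be the set of categories not yet listed, let $\boldsymbol w$ be the vector for the next position, and let $\boldsymbol s=\boldsymbol\Psi(\boldsymbol x)^\top\boldsymbol w$. For $|T|>k$, consider
$$\Phi_T(\boldsymbol s;y)=\max_{\boldsymbol q\in\mathcal B_T}\langle\boldsymbol q,\boldsymbol s-s_y\boldsymbol 1\rangle,$$
where $\mathcal B_T$ consists of the probability vectors on $T$ with entries at most $1/k$. This is a loss of the form studied in [19], with the margin offset removed. A maximizer $\boldsymbol q$ is uniform on a set $K$ of $k$ highest-scoring categories in $T$. The direction finding step returns the negative subgradient $\boldsymbol e_y-\boldsymbol q$.

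Define
$$\sigma=\min_{j\in K}s_j,\qquad Z=\sum_{j\in K}(s_j-\sigma+\gamma),\qquad \pi_j=\mathbb 1[j\in K]\,\frac{s_j-\sigma+\gamma}{Z}.\tag{1}$$
The next category is drawn from $\boldsymbol\pi$. The update direction uses the same normalizer:
$$\boldsymbol g=\mathbb 1[y\in T]\,\frac{\boldsymbol\Psi(\boldsymbol x)(\boldsymbol e_y-\boldsymbol q)}{Z}.\tag{2}$$
If $|T|\le k$, let $\boldsymbol\pi$ be uniform on $T$ and let $\boldsymbol g=\boldsymbol 0$.

**Algorithm 1.**

1. Set $\boldsymbol w_1=\dots=\boldsymbol w_L=\boldsymbol 0$ and $\eta=k\gamma/(2\sqrt n)$.
2. For $t=1,\dots,n$:
   - Receive $\boldsymbol x_t$ and set $T_1=[m]$.
   - For $i=1,\dots,L$, draw $h_i$ from the distribution $\boldsymbol\pi$ given by $(\boldsymbol w_i,T_i)$, and set $T_{i+1}=T_i\setminus\{h_i\}$.
   - Receive $y_t$. For each $i$, add $\eta\boldsymbol g$ to $\boldsymbol w_i$, with $\boldsymbol g$ given by $(\boldsymbol w_i,T_i)$.
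3. Return the prediction rule used in a uniformly random round.

**Theorem 1.** *On every $(k,\gamma)$-ambiguous distribution, Algorithm 1 satisfies, for all $\ell\le L\le m$,*
$$\mathrm{err}_\ell\le\Big(1-\frac1k\Big)^\ell+\frac2{\gamma\sqrt n}.$$

See Section A for the proof. In particular, $\lceil4/(\gamma\epsilon)^2\rceil$ examples give top-$k$ accuracy at least $1-1/e-\epsilon$.

### 2.3 Extension to Small Margins

The same curve is attainable when the margin is exponentially small.

**Theorem 2.** *There is a learner that runs in time $\mathrm{poly}(d,m,k,1/\epsilon,\log(2/\gamma))$ and satisfies $\mathrm{err}_\ell\le(1-1/k)^\ell+\epsilon$ for all $\ell\le m$ on every $(k,\gamma)$-ambiguous distribution.*

See Section B for the algorithm and the proof.

### 2.4 Time Complexity

One round of Algorithm 1 computes $L$ score vectors and selects $k$ entries from each. It takes $O(Lmd)$ time in general and $O(Ld)$ time for the standard feature extractor. Each $\boldsymbol w_i$ is a linear combination of training features, so the algorithm also works with kernels.

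## 3 Theoretical Evaluation

### 3.1 Optimality among Polynomial-Time Algorithms

We use the following form of LWE. The secret $\boldsymbol z\in\{\pm1\}^N$ is uniform subject to $z_N=1$. A sample $\boldsymbol u\in[0,1)^N$ has independent uniform coordinates $u_1,\dots,u_{N-1}$. Its last coordinate is determined by
$$\langle\boldsymbol z,\boldsymbol u\rangle\equiv e\pmod 1,$$
where $e$ is an independent centered Gaussian with standard deviation $N^{-10}$.

**Assumption 1.** No algorithm running in time $2^{O(N^{2/3})}$ distinguishes these samples from uniform samples with constant advantage.

By Lemma 2.5 of [7], this follows from the standard subexponential hardness of LWE with polynomial modulus (Assumption 2.4 there).

**Theorem 3.** *Suppose that Assumption 1 holds. Fix $\epsilon>0$ and an efficiently computable list length $\ell=\ell(k)$. No learner with training and prediction time $\mathrm{poly}(d,m,k,1/\gamma)$ satisfies*
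$$\mathrm{err}_\ell\le\Big(1-\frac1k\Big)^\ell-\epsilon\tag{3}$$
*on all $(k,\gamma)$-ambiguous distributions for all sufficiently large $k$. This holds even for the standard feature extractor with $m=O_\epsilon(k)$ categories.*

See Section C for the proof. Each category receives a hidden bit, and the label is an early category whose bit is one. The input consists of encryptions of these bits. A few bits are erased, even for someone who knows the secret. The erased categories that could have been the label become additional correct categories. Each of them has probability at least $1/k$, which is what allows a linear score to separate the correct set.

### 3.2 Optimality among Statistical Query Algorithms

A statistical query learner [12] submits functions $\phi(\boldsymbol x,y)\in[-1,1]$ and receives their expectations up to a tolerance $\vartheta\le1$. Algorithm 1 can be run in this model by replacing $\boldsymbol g$ with an estimate of its mean. Here we obtain an unconditional lower bound in which $k$ is fixed.

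**Theorem 4.** *For every $\epsilon>0$ there are $c>0$ and $k_0$ with the following property. Fix $k\ge k_0$ and $\ell$, and let $\gamma$ be sufficiently small. If a learner makes at most $n_q\ge1$ queries of tolerance $\vartheta$ and satisfies (3) on all $(k,\gamma)$-ambiguous distributions, then*
$$n_q/\vartheta\ge\gamma^{-c\sqrt{k/\ln k}}.$$
*This holds even with $m=O_\epsilon(k)$ and $d=O_{k,\epsilon}(\gamma^{-2})$.*

See Section D for the proof. In particular, complexity $f(k)\,\mathrm{poly}(d,m,1/\gamma)$ does not suffice for any function $f$.

### 3.3 Ranking Performance

The ordered weighted losses of [20], which underlie the weighted machines in [19], have risk $\sum_\ell\rho_\ell\,\mathrm{err}_\ell$. Our results determine the efficient limit for all of them.

**Corollary 1.** *Suppose that Assumption 1 holds.*

1. *Let the weights $\rho_\ell\ge0$ sum to one and be computable in time $\mathrm{poly}(k)$. Up to an arbitrarily small constant, the best polynomial-time guarantee for $\sum_\ell\rho_\ell\,\mathrm{err}_\ell$ is $\sum_\ell\rho_\ell(1-1/k)^\ell$. One ranking attains it for all weights.*
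2. *For fixed $\alpha\in(0,1)$, lists of length $(1+\kappa)k\ln(1/\alpha)$ suffice for polynomial-time error $\alpha$ when $k$ is large, and lists of length $(1-\kappa)k\ln(1/\alpha)$ do not. Here $\kappa\in(0,1)$ is any constant.*

The upper bounds follow from Theorem 1. The first lower bound follows by drawing $\ell$ with probabilities $\rho_\ell$ in the test of Section C.4. The second follows from Theorem 3.

## 4 Conclusions

For linearly separated ambiguous labels, perfect top-$k$ accuracy is statistically attainable, whereas the efficient limit is $1-1/e$. A normalized direction finding step for the top-$k$ loss reaches this limit, as well as the limit for every other list length.

The lower bounds concern large $k$ and use annotators with non-uniform preferences. We do not determine the limit for a fixed small $k$, or for an annotator who is always uniform on the correct set.

## A Proof for Theorem 1

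We first show that one position captures a $1/k$ share of the remaining probability, up to a linear regret term.

**Lemma 1.** *Fix $\boldsymbol x$, $T$ and $\boldsymbol w$. Draw $y\sim\boldsymbol p(\boldsymbol x)$ and $h\sim\boldsymbol\pi$ independently. Then*
$$\Pr(h=y)-p(T)/k\ge\mathbb E\langle\boldsymbol w-\boldsymbol w_\star,\boldsymbol g\rangle.$$

*Proof.* If $|T|\le k$, then $\Pr(h=y)=p(T)/|T|$ and $\boldsymbol g=\boldsymbol 0$, so the claim holds.

Otherwise, (1) gives $\langle\boldsymbol q,\boldsymbol s\rangle=\sigma-\gamma+Z/k$. Since $s_y\le\sigma$ for $y\in T\setminus K$, every $y\in T$ satisfies
$$s_y-\langle\boldsymbol q,\boldsymbol s\rangle\le Z(\pi_y-1/k)+\gamma\,\mathbb 1[y\notin K].$$
Taking expectations,
$$Z\,\mathbb E\langle\boldsymbol w,\boldsymbol g\rangle\le Z\big(\Pr(h=y)-p(T)/k\big)+\gamma\,p(T\setminus K).\tag{4}$$

Let $\boldsymbol s^\star=\boldsymbol\Psi(\boldsymbol x)^\top\boldsymbol w_\star$, and let $c_j=p_j-p(T)q_j$ for $j\in T$. These coefficients sum to zero. They are nonpositive outside $S(\boldsymbol x)$. They are nonnegative on $S(\boldsymbol x)$, because $p_j\ge1/k\ge q_j$ there. The margin condition therefore gives
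$$Z\,\mathbb E\langle\boldsymbol w_\star,\boldsymbol g\rangle=\sum_{j\in T}c_js_j^\star\ge\gamma\sum_{j\in T\cap S(\boldsymbol x)}c_j\ge\gamma\,p(T\setminus K).\tag{5}$$
The last step uses $c_j=p_j$ outside $K$. Subtracting (5) from (4) proves the lemma. ∎

Since $Z\ge k\gamma$, we have $\|\boldsymbol g\|\le G:=2/(k\gamma)$. Fix a position $i$, and write $\boldsymbol w^{(t)},\boldsymbol g^{(t)}$ for its vectors in round $t$. Expanding $\|\boldsymbol w^{(t+1)}-\boldsymbol w_\star\|^2$ and summing over $t$ gives
$$\sum_{t=1}^n\langle\boldsymbol w_\star-\boldsymbol w^{(t)},\boldsymbol g^{(t)}\rangle\le\frac1{2\eta}+\frac{\eta nG^2}2=G\sqrt n.$$

Given the past, $\boldsymbol x_t$ and $T_i$, the label $y_t$ still has law $\boldsymbol p(\boldsymbol x_t)$. We may thus average Lemma 1 over the rounds. With $\mathrm{err}_0=1$, this yields
$$\mathrm{err}_{i-1}-\mathrm{err}_i\ge\mathrm{err}_{i-1}/k-G/\sqrt n.$$
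Solving the recursion gives $\mathrm{err}_\ell\le(1-1/k)^\ell+kG/\sqrt n$. ∎

## B Proof for Theorem 2

Assume $\epsilon\le1$ and put
$$\nu=\frac{\epsilon}{6k},\qquad b=\frac{1-\nu}k,\qquad\mu=\frac{\nu\gamma}{4k}.$$
Note that $\nu\le b$. We train the positions one after another. It suffices to ensure, with total failure probability at most $\epsilon/2$, that every position satisfies
$$\Pr(h=y)\ge\Pr(y\in T)/k-3\nu.\tag{6}$$
The recursion of Section A then adds at most $3k\nu=\epsilon/2$ to the error.

If $|T|\le k$, we guess uniformly. If $\Pr(y\in T)\le\nu$, any rule satisfies (6). We use rejection sampling to condition on $y\in T$, and take an arbitrary rule if a polynomial number of draws produces too few examples.

Under the conditional distribution, each correct category in $T$ still has probability at least $1/k$ given $(\boldsymbol x,T)$. It remains to find a rule with accuracy $1/k-3\nu$ under this distribution.

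### B.1 A Direction with Slack

Given $\boldsymbol w$ with $\|\boldsymbol w\|\le2$, let $K^+$ consist of $K$ and the next highest-scoring category in $T$. Let $\sigma$ be the score of that extra category. Redefine $\boldsymbol q$ to put mass $b$ on each member of $K$ and mass $\nu$ on the extra category. Define $Z$, $\boldsymbol\pi$ and $\boldsymbol g$ by (1) and (2), using this $\sigma$ and $\boldsymbol q$, with $\mu$ in place of $\gamma$.

We have $\langle\boldsymbol q,\boldsymbol s\rangle=\sigma+b(Z-k\mu)$ and $s_y-\sigma\le Z\pi_y$. Hence
$$\langle\boldsymbol w,\boldsymbol g\rangle\le\pi_y-b+\mu/Z.\tag{7}$$

Fix $\boldsymbol v$ with $\|\boldsymbol v-\boldsymbol w_\star\|\le\gamma/4$. Its scores $\boldsymbol a=\boldsymbol\Psi(\boldsymbol x)^\top\boldsymbol v$ separate the correct categories with margin $\gamma/2$. Put
$$a_0=\min_{j\in K^+}a_j,\qquad\Delta=\max\Big\{\frac\gamma2,\ \max_{j\in K^+}a_j-a_0\Big\},\qquad\xi=\min\{a_y,a_0+\Delta\}-\langle\boldsymbol q,\boldsymbol a\rangle.$$
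The set $K^+$ has $k+1$ members, so it contains an incorrect category. Thus $a_y\ge a_0+\gamma/2$, and $\xi$ ranges over an interval of length at most $\Delta$. Conditionally on $(\boldsymbol x,T)$,
$$\mathbb E\xi=\int_{a_0}^{a_0+\Delta}\Big(\Pr(a_y>\tau)-q(\{j:a_j>\tau\})\Big)d\tau.$$

The integrand is at least $\nu/k$, as the following two cases show.

- If $\tau$ is below all correct scores in $T$, the first term is one and the second is at most $1-\nu$.
- Otherwise $\tau\ge a_0+\gamma/2$, so $\tau<a_0+\Delta$ implies that some member of $K^+$ exceeds $\tau$. Every such member is correct and contributes at least $1/k-b=\nu/k$.

Since $\mu\le\nu\Delta/(2k)$, we obtain
$$\langle\boldsymbol v,\boldsymbol g\rangle\ge\xi/Z,\qquad\mathbb E(\xi-\mu)\ge\nu\Delta/(2k).\tag{8}$$

### B.2 A Separation Oracle

Draw $n$ fresh examples. For example $i$, set $r_i=\Delta_i/Z_i$ and
$$\boldsymbol M_i=Z_i^{-2}\Big(\gamma^2\boldsymbol I+\sum_{\{j,j'\}\subset K_i^+}(\boldsymbol\psi_j-\boldsymbol\psi_{j'})(\boldsymbol\psi_j-\boldsymbol\psi_{j'})^\top\Big),$$
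where $\boldsymbol\psi_j=\boldsymbol\psi(\boldsymbol x_i,j)$. Since $3/4\le\|\boldsymbol v\|\le5/4$,
$$r_i^2\le\boldsymbol v^\top\boldsymbol M_i\boldsymbol v\le8k^2r_i^2.$$
Since $k\mu\le Z_i\le5k$, the eigenvalues of $\boldsymbol M_i$ lie in $[\gamma^2/(25k^2),\,5/\mu^2]$.

For a failure parameter $\delta$, let $\kappa=\nu^2/(16k^4\ln(1/\delta))$. Start with $I=[n]$ and write $\boldsymbol A=\sum_{i\in I}\boldsymbol M_i$. While some $i\in I$ has $\mathrm{tr}(\boldsymbol A^{-1}\boldsymbol M_i)>\kappa$, delete it. Each deletion multiplies $\det\boldsymbol A$ by at most $e^{-\kappa}$. Hence, for a sufficiently large polynomial $n$, the number of deletions is at most
$$\frac d\kappa\ln\frac{125nk^2}{\gamma^2\mu^2}\le\nu n.$$

At termination, $r_i^2\le8k^2\kappa\sum_{i'\in I}r_{i'}^2$ for every $i\in I$. It follows that
$$\Big(\sum_{i\in I}r_i\Big)^2\ge\frac1{8k^2\kappa}\sum_{i\in I}r_i^2.$$
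The deletions use only the pairs $(\boldsymbol x_i,T_i)$, so the labels remain conditionally independent. By (8) and Hoeffding's inequality, $\sum_{i\in I}(\xi_i-\mu)/Z_i\ge0$ except with probability $\exp(-\nu^2/(16k^4\kappa))=\delta$. Together with (7), this gives
$$\Big\langle\boldsymbol v-\boldsymbol w,\sum_{i\in I}\boldsymbol g_i\Big\rangle\ge\sum_{i\in I}\big(b-\pi^{(i)}_{y_i}\big).\tag{9}$$

If the right side of (9) is positive, we have a hyperplane through $\boldsymbol w$ with $\boldsymbol v$ on its positive side. Otherwise we accept $\boldsymbol w$. Its empirical accuracy on all $n$ examples is then at least $b(1-\nu)$. By Hoeffding's inequality, for $n\ge\nu^{-2}\ln(1/\delta)$, the probability of accepting a rule with true accuracy below $b(1-\nu)-\nu$ is at most $\delta$. This threshold is at least $1/k-3\nu$.

Run the ellipsoid method with this oracle on the ball of radius two. Except with probability $2d\delta$ per iteration, the cut keeps all $2d$ points $\boldsymbol w_\star\pm(\gamma/4)\boldsymbol e_j$. Their convex hull contains a ball of radius $\gamma/(4\sqrt d)$. The volume bound therefore forces acceptance within $O(d^2\log(2d/\gamma))$ iterations. Taking $\delta$ inverse polynomially small completes the proof. ∎

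## C Proof for Theorem 3

We construct a label process, encrypt its bits, and show that the result is $(k,\gamma)$-ambiguous. Throughout, $\delta\le1/20$ is a small constant depending on $\epsilon$, and $k$ is sufficiently large.

### C.1 The Label Process

Put
$$B=\lfloor\delta k\rfloor,\qquad\beta=\frac{1+10\delta}k,\qquad J=\Big\lceil\frac{\ln(1/\delta)}{\ln(1+\delta)}\Big\rceil,\qquad m=JB+1.$$
Split $[m-1]$ into $J$ ordered groups of size $B$. Independently in each group, draw a possibly empty sequence of distinct members, with probability proportional to $\beta^{\text{length}}$. Let $b_j=1$ if category $j$ occurs, and $b_j=0$ otherwise. The label $y$ is the first entry of the first nonempty sequence. If all sequences are empty, then $y=m$. This process can be sampled efficiently by drawing the lengths first.

Let $E,V\subset[m-1]$ be disjoint. They will be the erased categories and those whose bit is visibly one. Let $a_*$ be the first group meeting $V$, with $a_*=J+1$ if $V=\emptyset$. Define $S(E,V)$ to consist of the members of $E\cup V$ in groups up to $a_*$, together with $m$ if $V=\emptyset$.

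**Lemma 2.**

*(a) Any fixed set of at most $\ell$ categories misses $y$ with probability at least $e^{-\ell/k}-O(\delta)$, uniformly in $\ell$.*

*(b) Let $|E|\le\delta k$ and $\lambda_j\in[1-\delta,1+\delta]$ for $j\in E$. Condition on $b_j=1$ in $V$ and $b_j=0$ outside $E\cup V$, and reweight by $\prod_{j\in E}\lambda_j^{b_j}$. Then $y\in S(E,V)$, and each member of $S(E,V)$ has probability at least $1/k$.*

*(c) Let $\Lambda\ge2$. Suppose that $P_j\in[1/\Lambda,\Lambda]$ on $E\cup V$ and $P_j\le0$ elsewhere. Give category $j$ in group $a$ the score $\Lambda^{-3a}P_j$, and give $m$ the score $\Lambda^{-3(J+1)}$. These scores separate $S(E,V)$ from its complement with gap at least $\Lambda^{-3(J+1)}$.*

*Proof.* (a) Prepending $j$ to a sequence that omits it multiplies the weight by $\beta$. Thus $j$ starts its group with probability at most $\beta$, and a group is empty with probability at least $1-B\beta$.

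Counting only sequences of length at most one shows that a group is empty with probability at most $1/(1+B\beta)\le1/(1+\delta)$. Hence $\Pr(y=m)\le\delta$.

The probabilities of the other labels are constant within a group and decrease from group to group. The miss probability is therefore at least
$$(1-B\beta)^{\ell/B+1}-\delta\ \ge\ (1-2\delta)e^{-(1+O(\delta))\ell/k}-\delta\ \ge\ e^{-\ell/k}-O(\delta).$$

(b) The groups remain independent, and clearly $y\in S(E,V)$. For $j\in E$, put $\beta_j=\beta\lambda_j\le2/k$. Prepending $j$ gives
$$\Pr(j\text{ starts its group})=\beta_j\Pr(b_j=0).$$
Deleting $j$ from a sequence is at most $B$-to-one, so $\Pr(b_j=1)\le B\beta_j\le2\delta$. Moreover, the probability that some group starts with a member of $E$ is at most $\sum_{j\in E}\beta_j\le2\delta$.

A group before $a_*$ is empty unless it starts with a member of $E$. Therefore each $j\in E\cap S(E,V)$ satisfies
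$$\Pr(y=j)\ge(1-2\delta)^2(1-\delta)\frac{1+10\delta}k\ge\frac1k.$$
By symmetry, each member of $V$ in group $a_*$ has probability at least $(1-2\delta)^2/B\ge1/k$. If $V=\emptyset$, then $m$ has probability at least $1-2\delta$.

(c) If $a_*\le J$, the scores in $S(E,V)$ are at least $\Lambda^{-3a_*-1}$, and the others are at most $\Lambda^{-3a_*-2}$. If $V=\emptyset$, the scores in $S(E,V)$ are at least $\Lambda^{-3(J+1)}$, and the others are nonpositive. ∎

### C.2 Encryption with Erasures

Let $N=\lfloor\sqrt k\rfloor$ and $\theta=N^{-4}$. Let $f$ be the convolution of the density $\frac12e^{-|u|}$ with the uniform density on $[-\frac12,\frac12]$. It is symmetric and log-concave, with exponential tails and variance below three. Also $\ln f$ is 1-Lipschitz, and $\sum_{i\in\mathbb Z}f(u+i)=1$ for every $u$.

A bit $b$ is encrypted with a fresh sample $\boldsymbol u$ as follows.

1. Add $b\theta$ to $u_N$ modulo one.
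2. Independently for each coordinate $a$, set $X_a=u_a+i$ with probability $f(u_a+i)$, where $i\in\mathbb Z$.
3. Output the direction $\boldsymbol\omega=\boldsymbol X/\|\boldsymbol X\|$.

For uniform samples, $\boldsymbol\omega$ is independent of $b$. For LWE samples, define
$$t=\langle\boldsymbol z,\boldsymbol\omega\rangle,\qquad\tau=\langle\boldsymbol z,\boldsymbol X\rangle-b\theta.$$
We say that the encryption

- *shows 0* if $|t|\le N^{-9}$;
- *shows 1* if $N^{-6}\le|t|\le N^{-3}$;
- is *blank* if $|t|\ge1/(6N)$ and $|\tau|\ge1/2$.

**Lemma 3.** *For LWE samples, every secret and either value of $b$, the following hold.*

*(a) With probability $1-e^{-\Omega(N)}$, the encryption shows $b$ or is blank.*

*(b) With probability $\Omega(N^{-1/2})$, it is not blank.*

*(c) At blank pairs $(\boldsymbol\omega,\tau)$, the densities under $b=0$ and $b=1$ are within a factor $e^{N^{-2}}$ of each other.*

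*Proof.* (a) The coordinates $X_1,\dots,X_{N-1}$ are independent with density $f$, and $X_N$ has exponential tails. Hence, with probability $1-e^{-\Omega(N)}$, we have $1\le\|\boldsymbol X\|\le3N$ and $|e|\le N^{-9}$.

Write $\tau=i+e$ with $i\in\mathbb Z$, so that $t=(i+e+b\theta)/\|\boldsymbol X\|$. On the event above, the encryption shows $b$ if $i=0$ and is blank otherwise.

(b) The sum $\sum_{a<N}z_aX_a$ is symmetric and unimodal, with variance at most $3N$. By Chebyshev's inequality and unimodality, it lies in $[-1,1]$ with probability $\Omega(N^{-1/2})$. In that case, the lift of the last coordinate that makes $|\tau|<1/2$ satisfies $|X_N|\le2$. This lift is chosen with probability at least $f(2)$.

(c) Let $\varphi$ be the density of $e$. Since $\boldsymbol z$ is integral, $\boldsymbol X$ has density
$$\prod_af(X_a)\sum_{i\in\mathbb Z}\varphi(\tau-i).$$
In polar coordinates, its radius is $r_b=(\tau+b\theta)/t$. The density of $(\boldsymbol\omega,\tau)$ is therefore
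$$\mathbb 1[r_b>0]\,\frac{r_b^{N-1}}{|t|}\prod_af(r_b\omega_a)\sum_{i\in\mathbb Z}\varphi(\tau-i).$$
At a blank pair, $|r_1/r_0-1|\le2\theta$ and $|r_1-r_0|\le6N\theta$. The two densities thus vanish together. Otherwise their logarithms differ by at most $3N\theta+6N^{3/2}\theta\le N^{-2}$. ∎

### C.3 The Resulting Distribution

Run the label process, and encrypt each bit $b_j$ independently $R=\lceil N^{0.6}\rceil$ times. Denote the outputs by $\boldsymbol\omega_{j1},\dots,\boldsymbol\omega_{jR}$. The input is the unit vector
$$\boldsymbol x=\frac1{\sqrt m}(\boldsymbol\phi_1,\dots,\boldsymbol\phi_{m-1},1),\qquad\boldsymbol\phi_j=\bigotimes_{i=1}^R(\boldsymbol\omega_{ji}\otimes\boldsymbol\omega_{ji}),$$
and we use the standard feature extractor.

Fix the secret. Let $E$ be the set of categories whose encryptions are all blank. Let $V$ be the set of categories with an encryption showing 1. Let $\mathcal G$ be the event that $|E|\le N$ and every encryption either shows its own bit or is blank.

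Given the bits, the categories enter $E$ independently. By Lemma 3(b), each does so with probability at most $e^{-\Omega(N^{0.1})}$. Consequently,
$$\Pr(|E|>N)\le\big(me^{-\Omega(N^{0.1})}\big)^N\le e^{-N}.$$
With Lemma 3(a), this gives $\Pr(\mathcal G)\ge1-e^{-\Omega(N)}$. Let $\mathcal D$ be the law of $(\boldsymbol x,y)$ given $\mathcal G$. We verify Definition 1 for $\mathcal D$.

**Probabilities.** Condition on $\mathcal G$ and on all pairs $(\boldsymbol\omega,\tau)$. The bits outside $E$ are then fixed. By Lemma 3(c), each $j\in E$ contributes a likelihood ratio $\lambda_j$ with $|\ln\lambda_j|\le R/N^2$. Since $N\le\delta k$, Lemma 2(b) applies.

On $\mathcal G$, the sets $E$ and $V$ are determined by the numbers $t_{ji}^2=\langle\boldsymbol z,\boldsymbol\omega_{ji}\rangle^2$. These are functions of $\boldsymbol x$, because each $\boldsymbol\omega_{ji}\otimes\boldsymbol\omega_{ji}$ is a partial trace of $\boldsymbol\phi_j$. Averaging over the remaining information shows that $S(\boldsymbol x)=S(E,V)$ and that $p_j(\boldsymbol x)\ge1/k$ on this set.

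**Margin.** We combine the $R$ encryptions by clearing denominators, as in [1]. Put
$$P_j=\prod_{i=1}^Rt_{ji}^2-N^{-18}\sum_{i=1}^R\prod_{i'\ne i}t_{ji'}^2.$$
If $j\notin E\cup V$, then some $t_{ji}^2\le N^{-18}$, so $P_j\le0$. If $j\in E\cup V$, then all $t_{ji}^2$ lie in $[N^{-12},N]$, so
$$N^{-12R}(1-RN^{-6})\le P_j\le N^R.$$
Lemma 2(c) therefore applies with $\Lambda=N^{13R}$.

Since $\|\boldsymbol\omega_{ji}\|^2=1$, the quantity $P_j$ is a linear function of $\boldsymbol\phi_j$ with coefficient norm at most $2N^R$. The scores of Lemma 2(c) are thus given by a parameter vector of norm at most $m$. Hence $\mathcal D$ is $(k,\gamma)$-ambiguous with $\gamma=\Lambda^{-3(J+1)}/m$. Because $J$ is constant, both $d$ and $1/\gamma$ are $2^{O(N^{0.6}\log N)}$.

### C.4 The Reduction

Suppose that a polynomial-time learner satisfies (3). From the given samples, generate a training set and one test example as in Section C.3. Run the learner within its time bound. Accept if it returns a list whose first $\ell$ entries contain the test label. The test takes time $2^{O(N^{0.6}\log N)}$.

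For LWE samples, the generated examples are jointly within total variation distance $o(1)$ of independent examples from $\mathcal D$. The test accepts with probability at least
$$1-(1-1/k)^\ell+\epsilon-o(1)\ \ge\ 1-e^{-\ell/k}+\epsilon-o(1).$$

For uniform samples, the test label is independent of the test input and the training set. By Lemma 2(a), the test accepts with probability at most $1-e^{-\ell/k}+O(\delta)$.

For sufficiently small $\delta$, the advantage is at least $\epsilon/2$. This contradicts Assumption 1. ∎

## D Proof for Theorem 4

We keep the label process of Section C.1 and replace the encryption by distributions whose low-order moments match exactly. Put $D=\lfloor\delta k\rfloor$.

### D.1 Encoding a Bit

Let $t=\Theta_\delta(D)$ be odd, with $t/D$ sufficiently large. Let $h$ denote the Hamming weight on $\{0,1\}^t$. Choose an interval $C$ of $r=O(\sqrt{t\ln m})$ integers, symmetric about $t/2$, such that a uniform string has $h\notin C$ with probability at most $1/(4m)$. For large $k$, we have $r<t$.

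Put $A(h)=(-1)^h\mathbb 1[h\in C]$ and $\theta_0=\delta/12$. The Fourier transform of $A$ on $\mathbb Z$ is a geometric sum, so
$$|\hat A(\theta)|\le\min\{r,\,1/|\cos(\theta/2)|\}.$$
Its low-frequency part
$$a_1(h)=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\hat A(\theta)e^{\mathrm i\theta h}\,d\theta$$
is real and satisfies $|a_1|\le\theta_0$. The function $A_1=A-(1+(-1)^h)a_1$ is a superposition of functions $e^{\mathrm i\theta h}$ with $\theta_0\le|\theta|\le\pi$, of total weight at most $r+1$.

On the cube, a Walsh coefficient of $e^{\mathrm i\theta h}$ of degree $j$ has modulus $|\sin(\theta/2)|^j|\cos(\theta/2)|^{t-j}$. Hence the part $a_2$ of $A_1$ of Walsh degree at most $D$ satisfies
$$|a_2|\le(r+1)(et/D)^D\cos(\theta_0/2)^{t-D}\le\theta_0,$$
by the choice of $t/D$. Define
$$F_0=1+A-(1+(-1)^h)(a_1+a_2),\qquad F_1(h)=F_0(t-h).$$

The function $(-1)^ha_2$ has only Walsh degrees at least $t-D>D$. Thus $F_b-1$ has no coefficient of degree at most $D$. The functions $F_0,F_1$ are nonnegative, so they are densities with respect to the uniform distribution. They have the following properties.

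- Under either density, any $D$ coordinates are uniform.
- On $C$, the density $F_b$ vanishes unless $h\equiv b\pmod2$.
- Outside $C$, we have $|F_b-1|\le\delta/3$, so $F_1/F_0\in[1-\delta,1+\delta]$.
- The event $h\notin C$ has the same probability $\zeta\le1/(2m)$ under both densities.

### D.2 Limiting the Erasures

Take a prime $Q\in[m,2m]$ and a uniformly random polynomial $g$ of degree less than $D$ over $\mathbb F_Q$. Place each category $j<m$ satisfying $g(j)=j^D$ in $E$, independently with probability $Q\zeta$. Then $|E|\le D$ always. The events $j\in E$ are $D$-wise independent and have probability $\zeta$.

Draw $E$ independently of the label process. For each $j<m$, draw a block from $F_{b_j}$, conditioned on $h\notin C$ if $j\in E$ and on $h\in C$ otherwise. Given the bits, any $D$ blocks are independent with densities $F_{b_j}$. Hence any $D$ of the $(m-1)t$ coordinates are uniform given $y$. Moreover, the law of $y$ given the blocks is of the form in Lemma 2(b).

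The polynomial
$$P(h)=\prod_{h'\in C,\ h'\text{ even}}\big((h-h')^2-\tfrac14\big)$$
has degree $r$. It is negative at the even members of $C$ and positive at all other integers. Lemma 2(c) therefore supplies separating scores of degree $r$ in the coordinates, with coefficients and gap depending only on $k$ and $\delta$.

### D.3 Hiding the Coordinates

We finish with a standard hiding argument; compare [10]. Place the coordinates at secret distinct positions in a string of length $M$, using a uniformly random injection $\iota$. Fill the other positions uniformly. Let $\boldsymbol x$ be the normalized vector of all Walsh characters of degree at most $r$.

For each $\iota$, the distribution is $(k,\Omega(M^{-r/2}))$-ambiguous. Here and below, constants may depend on $k$ and $\delta$. Given a small $\gamma$, we may therefore take $M=\Theta(\gamma^{-2/r})$, which gives $d=O(\gamma^{-2})$.

Compare this distribution with the reference distribution in which the string is uniform and independent of $y$. View a query $\phi$ as a function $\phi_y$ of the string for each label $y$. Its two expectations differ by at most
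$$\sum_y\Pr(y)\sum_{|U|>D}|\hat\phi_y(\iota(U))|,$$
where $U$ ranges over sets of hidden coordinates. Each $\iota(U)$ is a uniformly random set of its size. By Parseval's identity and the Cauchy–Schwarz inequality, the mean of this bound over $\iota$ is at most
$$2^{mt}\binom M{D+1}^{-1/2}=O(M^{-(D+1)/2}).$$

Suppose that $n_q/\vartheta\le M^{D/2}$, and run the learner on the exact reference answers. By Markov's inequality and a union bound, all these answers are valid with probability $1-o(1)$ over $\iota$.

The probability that the returned list contains $y$ is itself a bounded function of $(\boldsymbol x,y)$. Its expectation is thus within $o(1)$ of the reference value, on average over $\iota$. By Lemma 2(a), for some $\iota$ and some valid oracle,
$$\mathrm{err}_\ell\ge e^{-\ell/k}-O(\delta)-o(1).$$
For small $\delta$, this contradicts (3).

Therefore $n_q/\vartheta>M^{D/2}=\Omega(\gamma^{-D/r})$. Since $D/r\ge2c\sqrt{k/\ln k}$ for some $c>0$ depending only on $\epsilon$, the theorem follows. ∎
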